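# Tight Bounds on the VC Dimension of Disjoint Unions of Boxes, Segments and Planar Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Unions of $k$ concepts from a class of constant VC dimension can have VC dimension of order $k\log k$. We ask what becomes of the logarithm in geometric classes when the $k$ concepts must be pairwise disjoint, and we find three different answers. For axis-parallel boxes, the VC dimension is $\Theta(k)$ in dimensions up to three and $\Theta(k\log\log k)$ in every fixed dimension from four on. For planar semialgebraic sets of bounded complexity it is $\Theta(k)$; in particular, simple $k$-gons have VC dimension $\Theta(k)$. For line segments in $\mathbb R^3$ it remains $\Theta(k\log k)$. It follows that histograms with $k$ cells can be learned from the optimal number $O(k/\varepsilon^2)$ of samples in dimensions up to three. We also show that decision trees with $k$ linear tests have VC dimension $\Theta(k)$ in the plane and $\Theta(k\log k)$ in $\mathbb R^3$.

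## 1 Introduction

For a concept class $C$, write $T_k(C)$ for the class of unions of at most $k$ members of $C$. Write $D_k(C)\subseteq T_k(C)$ for the class of unions of at most $k$ *pairwise disjoint* members. Polygons, histograms, and classifiers defined on meshes are all built from disjoint pieces. We want to know how the VC dimension of $D_k(C)$ grows with $k$.

Blumer et al. [5] proved that $T_k(C)$ has VC dimension $O(dk\log k)$ when $C$ has VC dimension $d$. Reyzin [14] obtained the lower bound $\frac85kd$ by shattering a grid with line segments. He showed that planar grids can give only linear bounds, and asked whether the logarithm is needed. Eisenstat and Angluin [10] showed that it is, and Eisenstat [9] did so with $d=2$. Building on Pach and Tardos [13], Csikós, Mustafa and Kupavskii [6] obtained the logarithm for half-spaces in $\mathbb R^4$, by a construction that also works for boxes. Hoshen and Samotij [11] recently showed that the corresponding logarithm in the $\varepsilon$-net theorem is needed even for lines in the plane.

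These results place no restriction on how the concepts overlap. We determine the order of growth of $\mathrm{VC}(D_k(C))$ for the following classes.

| Class $C$ | $\mathrm{VC}(D_k(C))$ | Propositions |
|---|---|---|
| semialgebraic sets of bounded complexity in $\mathbb R^2$ | $\Theta(k)$ | 11 |
| axis-parallel boxes in $\mathbb R^r$, $r\le3$ | $\Theta(k)$ | 8 |
| axis-parallel boxes in $\mathbb R^r$, fixed $r\ge4$ | $\Theta(k\log\log k)$ | 2, 5 |
| line segments in $\mathbb R^r$, $r\ge3$ | $\Theta(k\log k)$ | 3 |

The lower bounds in the first two rows are trivial, and the upper bound in the last is that of [5]. Section 2 gives the other lower bounds. Section 3 gives the other upper bounds and applies them to polygons, decision trees and histograms.

The closest earlier work concerns graphs whose vertex-disjoint edges have disjoint bounding boxes in $\mathbb R^r$. Such graphs have polylogarithmic average degree for fixed $r$ [3]. Their average degree is bounded for $r=3$, by Scott and Wood [16], and unbounded for $r=4$, by Tomon and Zakharov [17]. From [17] we take the idea of turning containments among rectangles into disjoint boxes in $\mathbb R^4$. A box there holds only two points, whereas superlinear shattering needs boxes that hold many. We obtain these from a twisted version of the switching network that underlies [13, 6].

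We also use Rödl's nibble [15], the method of Ajtai et al. [2] for counting crossing-free graphs, and separators with short descriptions, in the spirit of Adamaszek and Wiese [1].

Logarithms are base 2. Implied constants may depend on the ambient dimension and on the complexity of the shapes. We write $B_r$ and $L_r$ for the closed axis-parallel boxes and the closed segments in $\mathbb R^r$, degenerate ones included. The *trace* of a concept on a set $P$ is its intersection with $P$. By Sauer's lemma, a class of VC dimension $d$ has at most $\Phi_d(n)=\sum_{i\le d}\binom ni\le(en/d)^d$ traces on $n\ge d$ points.

## 2 Lower Bounds for Disjoint Unions

We begin with a form of the scaling argument of [14].

**Proposition 1.** *If $C$ is a translation-invariant class of bounded subsets of $\mathbb R^r$, then $\mathrm{VC}(D_k(C))\ge\lfloor k/k_0\rfloor\,\mathrm{VC}(D_{k_0}(C))$.*

*Proof.* A finite shattered set and the concepts used to shatter it lie in some ball. Take $\lfloor k/k_0\rfloor$ disjoint translates of this ball. □

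**Proposition 2.** *For $r\ge4$, $\mathrm{VC}(D_k(B_r))\ge(\frac18-o(1))\,k\log\log k$.*

*Proof.* It suffices to treat $r=4$. Fix $H\ge1$, and put $W=2^H$ and $k_0=2^{HW}$. We will shatter $Hk_0/4$ points with $k_0$ disjoint boxes. The claim then follows from Proposition 1, because the largest $H$ with $k_0\le k$ is $(1-o(1))\log\log k$.

*The network.* Let $\Sigma=\mathbb F_2^H$. For $c\in\Sigma$, let $c^{(h)}$ be $c$ with all coordinates after the first $h$ set to zero. For $1\le g<W$, let $\nu(g)$ be one more than the exponent of 2 in $g$.

A *window* of height $h\in\{0,\dots,H\}$ is an integer interval $[a,b]\subseteq[0,W-1]$ with $2^h\mid a$ and $b=a+2^h-1$. If $h\ge1$, its *middle* is $m=a+2^{h-1}$, and its left and right halves are $[a,m-1]$ and $[m,b]$. We have $\nu(m)=h$, while $\nu(g)<h$ for every other $g$ with $a<g\le b$.

A *node* of height $h$ consists of a window $[a,b]$ of height $h$ and symbols $\alpha_1,\dots,\alpha_b$ and $\beta_{a+1},\dots,\beta_{W-1}$ from $\Sigma$ such that, for some $c\in\Sigma$,
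$$\alpha_g+\beta_g=c^{(\nu(g))}\qquad\text{for all }a<g\le b.\tag{1}$$
We call $c^{(h)}$ the *key* of the node. It equals $\alpha_m+\beta_m$ if $h\ge1$, and is zero if $h=0$. There are $|\Sigma|^W=k_0$ nodes of height $H$. A node restricts to any smaller window inside its own by forgetting symbols.

Every node of height $h-1$ is the restriction of exactly two nodes of height $h$. Indeed, we may choose the new key bit $c_h$ freely, and then (1) determines the missing symbols. The two extensions differ only in the $h$th coordinate of $\alpha_m$, or only in that of $\beta_m$. Since each node of positive height also restricts to two halves, there are $k_0$ nodes of every height.

For $h\ge1$, flipping the $h$th coordinate of $\alpha_m$ or of $\beta_m$ turns a node of height $h$ into another one. These flips divide the nodes into groups of four, which we call *switches*. There are $Hk_0/4$ switches.

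Give each switch a state $s\in\mathbb F_2$. A node of the switch moves to its restriction to the left half if $c_h=s$, and to its restriction to the right half otherwise. The two extensions of any node lie in one switch and have different bits $c_h$, so exactly one of them moves to that node. Every choice of states therefore partitions the nodes into $k_0$ paths from height $H$ to height 0.

*The boxes.* Assign a nondegenerate closed interval $J(u)$ to each word $u$ over $\Sigma$, so that the intervals of the one-letter extensions of $u$ are disjoint and lie in the interior of $J(u)$. Then $J(u)\subseteq J(u')$ exactly when $u'$ is a prefix of $u$. To a node $v$ assign the rectangle
$$R(v)=J(\alpha_1\cdots\alpha_b)\times J(\beta_{W-1}\cdots\beta_{a+1}).$$
We identify a rectangle with the point of $\mathbb R^4$ that lists the positions of its four sides. For a path from $\sigma$ to $\tau$, the rectangles $R$ with $R(\sigma)\subseteq R\subseteq R(\tau)$ form a box in $\mathbb R^4$.

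These $k_0$ boxes are pairwise disjoint. To see this, suppose that the boxes of the paths from $\sigma$ to $\tau$ and from $\sigma'$ to $\tau'$ meet. Let the windows of $\tau$ and $\tau'$ be $\{w\}$ and $\{w'\}$, with $w\le w'$. Both $R(\sigma)$ and $R(\sigma')$ lie in $R(\tau)\cap R(\tau')$. So $\sigma$ and $\sigma'$ agree on $\alpha_g$ for $g\le w'$, and on $\beta_g$ for $g>w$.

Let $[a,b]$ be the smallest window containing $w$ and $w'$. Each of the two paths has a node with this window. If $w=w'$, these nodes are equal. Otherwise $w<m\le w'$, so the nodes have the same key. For every $g$ they agree on one of $\alpha_g,\beta_g$, and by (1) they agree on the other whenever both are present. So the nodes are again equal, and the two paths are the same path.

*The points.* For a nonempty word $u$, let $J^+(u)$ be a slight enlargement of $J(u)$ that still lies in the interval of its parent and misses those of its siblings. In each switch, mark the node $v$ in which $\alpha_m$ and $\beta_m$ both have $h$th coordinate zero. The point of the switch is
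$$p=J^+(\alpha_1\cdots\alpha_m)\times J(\beta_{W-1}\cdots\beta_{a+1}).$$

Consider a path from $\sigma$ to $\tau$, where $\tau$ has window $\{w\}$. We have $R(\sigma)\subseteq p$ exactly when $\sigma$ has the displayed symbols. They include $\alpha_m$ and $\beta_m$, so by (1) this says that $\sigma$ restricts to $v$. Given this, $p\subseteq R(\tau)$ exactly when $a\le w<m$.

Thus $p$ lies in the box of a path exactly when the path visits $v$ and then moves left. So $p$ is covered exactly when its switch has state 0. The states are arbitrary, and the points are shattered. □

Reyzin [14] suggested trying grids in higher dimensions. The next proposition uses one.

**Proposition 3.** *For $r\ge3$, $\mathrm{VC}(D_k(L_r))=\Omega(k\log k)$.*

*Proof.* Let $t$ be large, and put $q=\lceil t/\log t\rceil$, $R=2qt^2$ and $\Delta=t^q\ge2^t$. Let
$$P=\{0,\dots,t-1\}\times\{0,\dots,R-1\}^q,\qquad n=|P|=2^{O(t)},\qquad k_0=n/t.$$
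For $x\in\{0,\dots,R-t^2-1\}^q$ and $u\in\{0,\dots,t-1\}^q$, take the segment from $(0,x)$ to $(t-1,x+(t-1)u)$. There are at least $n\Delta/(2t)$ such segments, and each contains exactly $t$ points of $P$. A point lies on at most $\Delta$ of them, and two points lie on at most one.

Say that two segments *clash* if they meet outside $P$. The first coordinate $\theta$ of the meeting point is then a fraction whose denominator lies between 2 and $t$ and divides every entry of $u-u'$. For a given segment there are at most $t^3$ values of $\theta$, and for each of them at most $\lceil t/2\rceil^q\le(2/3)^q\Delta$ values of $u'$. Hence, for large $t$, each segment clashes with at most $\Delta$ others.

*The random process.* Give every segment $\ell$ the weight $w_\ell=1/(2\Delta)$. The total weight is then $X\ge n/(4t)$. The *load* of a point of $P$ is the total weight of the segments through it. Put $\eta=1/(12t)$. We run $2t$ rounds, and after round $i$ every load will be at most $\frac12+3i\eta\le1$. Each round has three steps.

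1. In each of the first $t$ rounds, every point is selected with probability $1-e^{-\eta}$, and no segment is selected. In each later round, a segment $\ell$ is selected with probability $1-e^{-\eta w_\ell}$, and a point of load $\lambda$ with probability $1-e^{-\eta(1-\lambda)}$. All these choices are independent. A point is *hit* if it, or a segment through it, is selected.
2. Segments containing a hit point receive the weight $w'_\ell=0$. The others receive $w'_\ell=e^{\eta t}w_\ell$.
3. If the load of a point now exceeds $\frac12+3i\eta$, all segments through it receive weight zero.

Weights never exceed $\mu=e^{t/6}/\Delta$. Put $\delta=t\mu$, which is exponentially small in $t$.

Condition on the outcome of the earlier rounds. For $U\subseteq P$ with $|U|\le2t$,
$$e^{-\eta|U|}\le\Pr[\text{no point of }U\text{ is hit}]\le e^{-\eta|U|+\delta}.\tag{2}$$
In the first $t$ rounds the left inequality is an equality. In later rounds the exponent is $-\eta|U|+\eta\sum_\ell w_\ell\max(|\ell\cap U|-1,0)$, and the sum is at most $\mu\binom{|U|}2$. In particular, a single point escapes with probability exactly $e^{-\eta}$. From (2),
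$$w_\ell\le\mathbb E\,w'_\ell\le e^\delta w_\ell,\qquad \mathbb E\,w'_\ell w'_{\ell'}\le e^\delta w_\ell w_{\ell'}\quad\text{if }\ell\cap\ell'\cap P=\emptyset.\tag{3}$$

*Step 3 removes little weight.* A point that is hit has load zero after step 2, so condition on a point $p$ not being hit. For distinct segments $\ell,\ell'$ through $p$, (2) gives
$$e^\eta w_\ell\le\mathbb E\,w'_\ell\le e^{\eta+\delta}w_\ell,\qquad\mathbb E\,w'_\ell w'_{\ell'}\le e^{2\eta+\delta}w_\ell w_{\ell'}.$$
Together with $w'_\ell\le\mu$, this shows that the new load $\Lambda$ of $p$ has variance $O(\delta)$. Its mean exceeds the old load by at most $2\eta$.

If step 3 applies to $p$, then $\Lambda-\mathbb E\Lambda\ge\eta$, and so $\Lambda\le3(\Lambda-\mathbb E\Lambda)^2/\eta^2$. The expected weight removed at $p$ is therefore $O(\delta/\eta^2)$. Summed over all points and rounds, this is $o(n/t)$. By (3), the expected total weight is $(1+o(1))X$ in every round.

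*Many disjoint segments are selected.* A segment is selected at most once, and the expected number of selected segments is $(1+o(1))t\eta X=(1+o(1))X/12$. Discard every selected segment that meets another selected segment.

Two selected segments can share a point of $P$ only if they are selected in the same round. Given that $\ell$ is selected, this happens to it with probability at most $\eta t=1/12$.

Now let $\ell$ and $\ell'$ clash, and let $i\le j$. The probability that $\ell$ is selected in round $i$ and $\ell'$ in round $j$ is at most $e^{2t\delta}(\eta/(2\Delta))^2$. To see this, use the product bound in (3) before round $i$, and the bound on a single weight from round $i$ on. In round $i$ the selection of $\ell$ is independent of $w'_{\ell'}$ and of the selection of $\ell'$, and step 3 only lowers weights. Summing over clashing pairs and pairs of rounds, clashes discard at most $(\frac1{24}+o(1))X/12$ segments in expectation.

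The expected number of remaining segments is thus at least $(\frac78-o(1))X/12\ge n/(60t)$. They are pairwise disjoint, so there are at most $k_0$ of them. With probability at least $1/120$ they cover at least $n/120$ points.

*Counting traces.* The covered set contains no point hit in the first $t$ rounds. A fixed set of at least $n/120$ points has this property with probability at most $e^{-n/1440}$. So disjoint unions of at most $k_0$ of our segments have at least $e^{n/1440}/120$ traces on $P$. By Sauer's lemma they shatter $\Omega(n)=\Omega(k_0t)$ points.

Finally, we project to $\mathbb R^3$. For two disjoint segments, either of which may be a point, the differences between their points are nonzero vectors in a subspace of dimension at most 3. A generic linear map to $\mathbb R^3$ is injective on these finitely many subspaces, so it preserves disjointness and traces. Given $k$, we may take $t=\Omega(\log k)$ with $k_0\le k$ and apply Proposition 1. □

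The leaves of a decision tree with linear tests are disjoint convex sets. The network of [13, 6] needs four dimensions when it is used for unions. Ordering the tests saves one of them.

**Proposition 4.** *Decision trees with $k$ linear tests in $\mathbb R^3$ have VC dimension $\Theta(k\log k)$. The lower bound holds even for decision lists.*

*Proof.* There are $2^{O(k)}$ trees with labeled leaves, and $n^{O(1)}$ traces of each test on $n$ points. This gives the upper bound.

For the lower bound, identify $\{0,1\}^H$ with $\{0,\dots,2^H-1\}$, and let $I(u)$ be the interval of words with prefix $u$. For $1\le h\le H$ and binary words $u,v$ of lengths $H-h$ and $h-1$, take the rectangle $I(u0)\times I(v0)$. There are $H2^{H-1}$ of these.

Given states $s(u,v)\in\mathbb F_2$, map each $c\in\{0,1\}^H$ to the word $w=w(c)$ defined by
$$w_h=c_{H-h+1}+s(c_1\cdots c_{H-h},\,w_1\cdots w_{h-1}).$$
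By induction on $h$, the map $c\mapsto(c_1\cdots c_{H-h+1},w_1\cdots w_{h-1})$ is a bijection of $\{0,1\}^H$. Hence $I(u0)\times I(v0)$ contains a point $(c,w(c))$ exactly when $s(u,v)=0$.

Given a labeling of the rectangles, apply this once for each label. We obtain $2^{H+1}$ labeled points such that every rectangle contains at least one of them, and contains only points with its own label.

Represent the rectangle $[a,b]\times[a',b']$ by $z=(a,-b,a')\in\mathbb Z^3$. For each labeled point $(c,w)$, in order of increasing $w$, test whether $z\le y=(c,-c,w)$ coordinatewise, and if so output its label. The first successful test has $a\le c\le b$ and $w\ge a'$. It also has $w\le b'$, since the rectangle contains a labeled point. So the output is correct.

The test $z\le y$ is equivalent to $\sum_i4^{z_i-y_i}\le3$, which is linear in the coordinates $4^{z_i}$. Take $H=\lfloor\log k\rfloor-1$. □

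## 3 Limitations of Disjoint Boxes and Planar Shapes

At most $k$ disjoint boxes cut out an unordered family of nonempty traces on a set $P$. Let $\pi_r(n,k)$ be the largest number of such families, over all sets $P$ of $n$ points in $\mathbb R^r$. If $P$ is shattered by $D_k(B_r)$, then $2^n\le\pi_r(n,k)$.

In bounding $\pi_r$, we may assume that no two points share a coordinate: choose boxes for every family, enlarge them slightly, and perturb the points. We may also assume that each box is the bounding box of its trace.

**Proposition 5.** *Let $n\ge k$ and $M=n(\lceil\log n\rceil+1)^r$. Then $\pi_r(n,k)\le(eM/k)^{(2r+1)k}$. Consequently $\mathrm{VC}(D_k(B_r))=O(k\log\log k)$ for fixed $r$.*

*Proof.* Replace coordinates by their ranks $0,\dots,n-1$. A *dyadic box* is a product of intervals $[a2^j,(a+1)2^j-1]$, where $a$ is an integer and $0\le j\le\lceil\log n\rceil$. If the dyadic box $Q$ contains $n_Q$ points of $P$, then $\sum_Qn_Q\le M$.

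The *hull* of a box is the smallest dyadic box containing it. By minimality, a box contains the center of its hull. Disjoint boxes therefore have different hulls.

There are at most $\Phi_k(M)\le(eM/k)^k$ choices for the set of hulls. A box with hull $Q$ is determined by $2r$ points of $P\cap Q$. Given $j\le k$ hulls, the number of families is thus at most
$$\prod_Qn_Q^{2r}\le(M/j)^{2rj}\le(eM/k)^{2rk}.$$

If $n=tk$ points are shattered and $t\ge1$, it follows that $t\le(2r+1)\big(\log(et)+r\log(\log(tk)+2)\big)$. Hence $t=O(\log\log k)$. □

In three dimensions we can remove the factor $\log\log k$. Consider graphs on points of $\mathbb R^3$, no two of which share a coordinate. Two edges *cross* if their four ends are distinct and their bounding boxes meet. The next statement is due, apart from the constant, to Scott and Wood [16]. We include a short proof.

**Proposition 6.** *A crossing-free graph on $m$ points has at most $256m$ edges.*

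*Proof.* Suppose it has more. Keep a bipartite subgraph with at least half the edges, and direct these by increasing first coordinate. Then keep the most common of the four sign patterns in the other two coordinates. After reflecting axes, more than $32m$ edges $pq$ remain, each with $p_i<q_i$ for all $i$.

Say that a point is *between* two others if it is between them in each coordinate. By two applications of the Erdős–Szekeres theorem, among any 17 points one is between two others. So all but at most 16 out-neighbors of a vertex are between two other out-neighbors, and the same holds for in-neighbors. Hence there is an edge $pq$ with $q$ between out-neighbors $q',q''$ of $p$, and with $p$ between in-neighbors $p',p''$ of $q$.

For each of the four choices $q^*\in\{q',q''\}$ and $p^*\in\{p',p''\}$, the edges $pq^*$ and $p^*q$ have four distinct ends. Some coordinate $i$ separates them, which forces $p_i<q^*_i<p^*_i<q_i$. In a given coordinate, only one choice of $q^*$ is below $q$, and only one choice of $p^*$ is above $p$. The four choices would therefore need four coordinates. □

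**Proposition 7.** *There are at most $2^{O(m)}$ crossing-free graphs on $m$ given points.*

*Proof.* We follow the method of [2]. Put $K=1024m$, and consider a graph with $s\ge K$ edges and $x$ crossing pairs. Keep each vertex with probability $\rho=512m/s$, and delete one edge from each surviving crossing. Proposition 6 gives
$$\rho^4x\ge\rho^2s-256\rho m=\rho^2s/2.$$
So some edge crosses at least $\rho^{-2}=4u^2$ others, where $u=s/K$.

Let $\psi(s)=\int_0^s\min\{1,(K/z)^{3/2}\}\,dz$, so that $\psi(s)\le3K$. We show by induction that a graph with $s$ edges has at most $e^{\psi(s)}$ crossing-free sets of edges. This is clear for $s\le K$.

For $s>K$, distinguish whether or not the edge found above is used. The function $\psi$ is concave, with slope $a=u^{-3/2}$ at $s$. The count is therefore at most
$$e^{\psi(s)}\big(e^{-a}+e^{-4u^2a}\big)\le e^{\psi(s)},$$
because $e^{-a}\le1-a/2$ and $e^{-4\sqrt u}\le a/2$. Now take the complete graph. □

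**Proposition 8.** *For $r\le3$ we have $\pi_r(n,k)\le2^{O(k)}\Phi_{6k}(n)$. Consequently $\mathrm{VC}(D_k(B_r))=O(k)$.*

*Proof.* We may take $r=3$. A trace is determined by its at most six points that are extreme in some coordinate. Join the extreme points of each trace by a star. Edges of one star share a vertex, and edges of different stars lie in disjoint boxes. We obtain a crossing-free graph on at most $6k$ points of $P$, whose components determine the family. Proposition 7 gives the first bound.

If $n\ge6k$ points are shattered, then $2^n\le(O(n/k))^{6k}$, so $n=O(k)$. □

In the plane, the concepts need not be boxes, or even convex. Let $S_\kappa$ be the class of subsets of $\mathbb R^2$ defined by Boolean combinations of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. Below, a set has *bounded complexity* if it lies in $S_{\kappa'}$ for some $\kappa'$ depending only on $\kappa$. We use the following standard facts [4].

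- The class $S_\kappa$ has $(n+1)^{O(1)}$ traces on $n$ points.
- Sets defined from members of $S_\kappa$ by first-order formulas of bounded length have bounded complexity.
- A member of $S_\kappa$ is a disjoint union of $O(1)$ cylindrical cells of bounded complexity. These cells are connected.
- A closed square can be triangulated, up to homeomorphism, compatibly with any finite family of its semialgebraic subsets.

**Proposition 9.** *Suppose $m\ge1$ disjoint members of $S_\kappa$ lie in a closed square $Q$. Then the rest of $Q$ is a disjoint union of $O(m)$ connected sets of bounded complexity.*

*Proof.* This is the usual vertical decomposition. Cut the given sets into $O(m)$ cylindrical cells. Each cell projects to an interval of the horizontal axis, possibly a point. It meets vertical lines in intervals, and contains the graph of a continuous function on its projection. Two disjoint cells therefore keep the same vertical order wherever both are present. Add two horizontal segments as extra cells, one above $Q$ and one below.

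As a vertical line sweeps across $Q$, each cell enters and leaves the vertical order once. Each such event creates at most two consecutive pairs. So there are $O(m)$ ways to choose a pair of cells and a maximal interval over which they are consecutive. The part of $Q$ between the pair over that interval has bounded complexity. Cut it into $O(1)$ cells. □

**Proposition 10.** *Let $\mathcal A$ be a family of $m\ge1$ disjoint connected members of $S_\kappa$ in a closed square $Q$. There are a partition $\mathcal A=\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2$ and disjoint sets $R_1,R_2$ with the following properties.*

- *$|\mathcal A_0|=O(\sqrt m)$, and $|\mathcal A_1|,|\mathcal A_2|\le2m/3$.*
- *For $i=1,2$, the members of $\mathcal A_i$ lie in $R_i$.*
- *Each $R_i$ is a union of $O(\sqrt m)$ sets of bounded complexity.*

*Proof.* By Proposition 9, extend $\mathcal A$ to a partition of $Q$ into $O(m)$ connected pieces. Join two pieces if one meets the closure of the other.

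This graph is planar. To see this, triangulate $Q$ so that every piece is a union of open simplices. The incidence graph of the simplices is the 1-skeleton of the barycentric subdivision, so it is planar. Each piece induces a connected subgraph, and contracting these subgraphs gives our graph.

By the theorem of Lipton and Tarjan [12], the $N$ vertices of a planar graph with nonnegative vertex weights can be split into sets $V_0,V_1,V_2$ as follows. We have $|V_0|\le\sqrt{8N}$, no edge joins $V_1$ to $V_2$, and each of $V_1,V_2$ has at most two thirds of the total weight. Give weight 1 to the members of $\mathcal A$ and weight 0 to the other pieces. Let $\mathcal A_i=\mathcal A\cap V_i$, and let $R_i$ be the union of the pieces in $V_i$.

Our graph is connected, so $V_0$ is nonempty. Proposition 9, applied to $V_0$, writes $R_1\cup R_2$ as a union of $O(\sqrt m)$ connected sets of bounded complexity. Neither of $R_1,R_2$ meets the closure of the other, so each of these connected sets lies in one of the two. □

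**Proposition 11.** *For fixed $\kappa$, $\mathrm{VC}(D_k(S_\kappa))=O(k)$.*

*Proof.* Let $P$ be a shattered set of $n$ points, and enclose it in a square. Intersect the concepts with the square and cut them into cells. At the cost of a constant factor in $k$ and a larger $\kappa$, we may assume that they are connected and lie in the square.

We encode the trace of $\bigcup\mathcal A$ on a set $P'$ of $n'$ points, for a decoder who knows $P'$ and $m=|\mathcal A|$. If $m=0$, we write nothing. Otherwise we apply Proposition 10. We write the sizes of $\mathcal A_1$ and $\mathcal A_2$, and the traces on $P'$ of $\bigcup\mathcal A_0$, $R_1$ and $R_2$. We then encode the trace of $\bigcup\mathcal A_i$ on $P'\cap R_i$ recursively, for $i=1,2$. Only the original concepts are passed to the recursive calls, so their complexity does not grow.

For any $t\ge1$, the number of bits written by one call, not counting its descendants, is
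$$O\big(\sqrt m\log(2m+n')\big)=O\Big(\sqrt m\log(2tm)+\frac{n'}{t\sqrt m}\Big).$$

Assign a call to level $j$ if $(3/2)^j\le m<(3/2)^{j+1}$. No call has a descendant on its own level. So on each level the values of $m$ sum to at most $k$, and the values of $n'$ sum to at most $n$. The whole code, including the initial value of $m$, has length at most
$$\sum_{j\ge0}(2/3)^{j/2}\,O\big(k(j+\log2t)+n/t\big)\le C\,(k\log2t+n/t),$$
where $C\ge1$ depends only on $\kappa$.

The $2^n$ traces have distinct codes, so one of these has length at least $n$. Taking $t=2C$ gives $n\le2Ck\log4C$. □

**Proposition 12.** *In the plane, simple polygons with at most $k$ vertices have VC dimension $\Theta(k)$, and so do decision trees with $k$ linear tests. Disjoint unions of at most $k$ simple polygons, each with at most $d\ge3$ vertices, have VC dimension $\Theta(kd)$ with absolute constants.*

*Proof.* A triangulated $d$-gon is a disjoint union of $O(d)$ open triangles, open edges and vertices.

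In a decision tree, the region of each leaf is a union of relatively open faces of a convex polygon, possibly unbounded or degenerate. Each test increases the total number of faces by $O(1)$. Cutting each region by vertical lines through its vertices gives $O(k)$ disjoint pieces of bounded complexity.

Proposition 11 now gives all three upper bounds. For the lower bounds, take points on a circle, or on $k$ distant circles. □

A *$k$-histogram* is a density on $[0,1]^r$ that is constant on each cell of some partition into at most $k$ products of intervals. The general bound on unions shows that these can be learned from $O(k\log k/\varepsilon^2)$ samples; see Diakonikolas, Li and Schmidt [8] for background. Even when the partition is known, $\Omega(k/\varepsilon^2)$ samples are needed.

**Proposition 13.** *For fixed $r$, there is an estimator $\hat\varphi$ such that, given $N$ independent samples from any density $\varphi$ on $[0,1]^r$,*
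$$\mathbb E\,\|\hat\varphi-\varphi\|_1\le3\inf_h\|h-\varphi\|_1+\varepsilon,$$
*where $h$ ranges over $k$-histograms. Here $N=O(k/\varepsilon^2)$ for $r\le3$, and $N=O(k\log\log k/\varepsilon^2)$ for $r\ge4$.*

*Proof.* Let $V$ be the VC dimension of the sets $\{h>h'\}$, where $h$ and $h'$ are $k$-histograms. The minimum distance estimate has expected error at most $3\inf_h\|h-\varphi\|_1+O(\sqrt{V/N})$ [7].

On $n$ points, the cells of $h$ and $h'$ induce one of at most $\pi_r(n,k)^2$ pairs of partitions. For a fixed pair, $h-h'$ lies in a space of functions of dimension at most $2k$, whose positivity sets have VC dimension at most $2k$. So if $n$ points are shattered,
$$2^n\le\pi_r(n,k)^2\,\Phi_{2k}(n).$$
The bounds on $\pi_r$ in Propositions 8 and 5 give $V=O(k)$ and $V=O(k\log\log k)$, respectively. □

## 4 Discussion

Reyzin [14] ended with the possibility that the VC dimension of unions is linear in both $k$ and $d$. This is false in general, but Proposition 12 shows that it holds for disjoint polygons. For his own class of planar segments, a union of $k$ segments with at most $x$ intersecting pairs is a disjoint union of at most $k+x$ pieces of segments. By Proposition 11, such unions have VC dimension $O(k+x)$. So a superlinear lower bound in the plane needs superlinearly many intersections, while in $\mathbb R^3$ it needs none.

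Two questions about boxes remain open. First, the boxes of Proposition 2 do not fill space. For classifiers that label the cells of a partition of $\mathbb R^r$ into $k$ boxes, with $r\ge4$, we know only that the VC dimension is $\Omega(k)$ and $O(k\log\log k)$. For the same reason, we do not know whether Proposition 13 is tight for $r\ge4$. Second, we have kept $r$ fixed. For large $k$, the constant in Proposition 5 is $O(r^2)$, and the true dependence on $r$ is unknown.
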